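\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{abstract}
Counting the edges of the confusability multigraph of a channel gives a weighted quantum graph. We show that every undirected loopless weighted quantum graph on a matrix algebra $M_n$ arises in this way once loops are added. As the maximum degree $\Delta$ grows, $(4+o(1))\Delta$ loops suffice, uniformly in $n$. Classically $\Delta$ loops suffice, but the factor $4$ cannot be lowered: for fixed $d$, a random $d$-dimensional quantum graph needs $4d+o(1)$ loops as $n\to\infty$. For $d$-regular quantum graphs we determine the exact worst case as $n\to\infty$ when $d=2$, where it is $3$, and when $d\geq 20$, where it is $4d^2/(d+2)$. The last lower bound rests on an inequality for the numerical radius.
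\end{abstract}
\title{Counting loops in quantum confusability multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}
The confusability graph of a quantum channel is an operator system which governs zero-error communication through the channel (\cite{DSW13}). Every operator system in a matrix algebra is such a graph (\cite{Dua09}; see proposition IV.1 of \cite{LPT18} for a quantitative version). Hossain and Bhattacharya \cite{HB26} refined this invariant to a multigraph whose edges are labeled by the output algebra. They proved that the multigraphs of completely positive maps are exactly the symmetric decomposable ones. They also showed how to forget the labels while keeping the number of edges. The result is a weighted quantum graph (compare \cite{Gro22}), which we call the edge count of the channel.

These two realization theorems leave a gap between them. The first prescribes only which edges are present, and the second requires all the labels to be given in advance. In this article we prescribe the multiplicities of the edges, and ask how far a realization theorem can go.

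For a classical channel, the number of edges between two inputs is the number of outputs they share. In particular, the number of loops at an input is the number of its possible outputs. A loopless multigraph of maximum degree $\Delta\geq 1$ becomes an edge count when $\Delta$ loops are added at each vertex: use one output for each edge, and pad with private outputs. For a simple graph, the least number of loops that will do is its Krausz dimension (\cite{HK97}). It equals $\Delta$ when the graph has no triangles.

We study the same number $\kappa(W)$ for an undirected loopless weighted quantum graph $W$ on $M_n$, allowing any finite dimensional output algebra. It has a physical meaning, because a realization with $\ell$ loops has Kraus rank $n\ell$ (proposition \ref{dictionary}). Thus $n\kappa(W)$ is the least Kraus rank compatible with the prescribed multiplicities. We prove that $\kappa(W)$ is always finite, and that
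\[
\kappa(W)\leq 4\Delta+C\sqrt{\Delta\log(4\Delta)}\qquad\text{when }\Delta\geq 1,
\]
with $C$ an absolute constant (theorem \ref{realization}). This extends the realization theorem of \cite{HB26} to unlabeled multigraphs on $M_n$, and it yields trace preserving maps.

Our main results show that the extension cannot be pushed further. Edge counts have two positivity properties which follow from \cite{HB26}, and both hold as soon as $\Delta$ loops are added (remark \ref{tests}). Nevertheless, for fixed $d$, a random $d$-dimensional quantum graph has $\kappa\to 4d$ in probability as $n\to\infty$ (theorem \ref{random}). For regular graphs we obtain exact values. Let $\kappa_d$ be the upper limit, as $n\to\infty$, of the largest $\kappa(W)$ among $d$-regular quantum graphs on $M_n$. Its classical counterpart is $d$. We prove in theorem \ref{main} that
\[
\kappa_d\leq\min\Big\{\frac{d(d+1)}{2},\ \frac{4d^2}{d+2}\Big\}\quad (d\geq 2),\qquad\text{with equality if } d=2 \text{ or } d\geq 20 .
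\]
We do not know whether equality holds for $3\leq d\leq 19$. We are not aware of earlier bounds for quantum graphs with prescribed multiplicities.

For $d\geq 20$ the extremal graphs approximate the free sphere of Banica and Goswami \cite{BG10}. Banica, Collins and Zinn-Justin \cite{BCZ09} showed that its coordinates $x_a$ have norm $2/\sqrt{d+2}$. Here an unknown channel supplies arbitrary self-adjoint coefficients $y_a$, and we need
\begin{equation}\label{intro_ineq}
\Big\|\sum_a x_a\otimes y_a\Big\|^2\geq\frac{4}{d+2}\,\tau\Big(\sum_a y_a^2\Big)
\end{equation}
without assuming that $\sum_a y_a^2$ is a scalar. This is the main difficulty: \eqref{intro_ineq} is false for $d=3,4$ (remark \ref{final_rem}), and we prove it for $d\geq 20$. It is similar in spirit to Hoory's bound for universal covers of irregular graphs (\cite{Hoo05}). For semicircular variables, the corresponding upper and lower estimates follow from \cite{HP93} and \cite{Leh99}. We also borrow three constructions: the Temperley--Lieb Fock space of \cite{HN21}, Gurvits's operator scaling (\cite{Gur04}), and convolution powers of matrix models as in \cite{BCV17}.

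The article is arranged as follows. Section \ref{prelim} fixes the definitions and lists the random matrix results that we use. Section \ref{sec_real} proves the realization theorem. Section \ref{sec_num} proves the numerical radius inequality behind \eqref{intro_ineq} and treats random graphs. Section \ref{sec_reg} treats regular graphs.

\section{\textbf{Preliminaries on Edge Counts and Random Matrices}}\label{prelim}
\textbf{Convention: $\tr$ is the usual trace, and $\tau$ is the normalized trace or a given tracial state. Matrices carry the inner product $\tr(x^*y)$. Tensor products of C* algebras are minimal.}

Let $\Phi:M_n\to N=\bigoplus_b B(K_b)$ be a CP map with Kraus operators $E_{bk}:\C^n\to K_b$. By theorem 3.16 of \cite{HB26}, its confusability multigraph is the span of the elements
\[
T_{bkl}=\sum_{i,j}e_{ij}\otimes\theta_{E_{bl}e_j,\,E_{bk}e_i}\in M_n\otimes N^{op},
\]
where $\theta_{\xi,\eta}=\langle\eta,\cdot\rangle\xi$. It depends only on the spaces $\mathcal K_b=\operatorname{span}_k E_{bk}$. We call $\sum_b\dim\mathcal K_b$ the Kraus rank of $\Phi$.

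Let $P$ be the orthogonal projection onto the multigraph and let $\iota(x)=x\otimes 1$. The weighted edge indicator of \cite{HB26} acts on $M_n$ as
\[
\mathcal S_\Phi=\iota^*P\iota
\]
(see the proof of proposition 4.9 there). We call $\mathcal S_\Phi$ the \textbf{edge count} of $\Phi$. The diagonal relation on $M_n$ is $\C1$, so one \textbf{loop} is represented by the projection $L(x)=\tau(x)1$.

\begin{defn}
A tuple $y=(y_1,\dots,y_d)$ of self-adjoint elements is \textbf{standard} if $\tau(y_a)=0$ and $\tau(y_ay_b)=\delta_{ab}$ for all $a,b$.
\end{defn}

\begin{defn}
A \textbf{weighted quantum graph} on $M_n$ (always undirected and loopless) is a nonzero positive operator $W$ on the Hilbert space $M_n$ with $W(1)=0$ and $W(x^*)=W(x)^*$. By the spectral theorem,
\begin{equation}\label{W_form}
W(x)=\sum_{a=1}^d\tau(\sigma_ax)\sigma_a,
\end{equation}
where the $\sigma_a$ are nonzero, self-adjoint, traceless and mutually orthogonal.
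\begin{enumerate}
\item The \textbf{maximum degree} of $W$ is $\Delta=\|\sum_a\sigma_a^2\|$.
\item $W$ is a \textbf{$d$-dimensional quantum graph} if it is a projection, that is, if $\sigma$ is standard.
\item Such a graph is \textbf{$d$-regular} if moreover $\sum_a\sigma_a^2=d1$.
\end{enumerate}
\end{defn}

The adjacency operators of $W$ and $L$, in the sense of definition 4.11 of \cite{HB26}, are $x\mapsto\frac1n\sum_a\sigma_ax\sigma_a$ and $x\mapsto\frac1nx$. So degrees are measured in the unit that gives a loop degree one.

\begin{defn}
The \textbf{Krausz dimension} $\kappa(W)$ is the least $\ell>0$ such that $\mathcal S_\Phi=W+\ell L$ for some quantum channel $\Phi$ from $M_n$ to a finite dimensional C* algebra.
\end{defn}

For a pairing $\pi$ of $\{1,\dots,k\}$ and $\mathbf a\in\{1,\dots,d\}^k$, let $\delta_\pi(\mathbf a)$ be $1$ if $\mathbf a$ is constant on every pair of $\pi$, and $0$ otherwise. We write $y_{\mathbf a}=y_{a_1}\cdots y_{a_k}$. GUE matrices are normalized by $\E\tau(G^2)=1$. We will use the following facts.
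\begin{itemize}
\item[(F1)] For self-adjoint matrices $\sigma_a$ and any pairing $\pi$ of $2p$ points, $|\sum_{\mathbf a}\delta_\pi(\mathbf a)\tau(\sigma_{\mathbf a})|\leq\tau((\sum_a\sigma_a^2)^p)$ (\cite{Buc01}).
\item[(F2)] A GUE matrix of size $r$ satisfies $\E\tau(e^{tG})\leq e^{2t+t^2/(2r)}$ for $t\geq0$ (\cite{HT03}).
\item[(F3)] Almost surely, independent GUE matrices converge in moments to a free semicircular family $s$, and their norms tend to $2$ (\cite{AGZ10}).
\item[(F4)] Let $G$ be a tuple of independent GUE matrices of size $m$, and let $0<\varepsilon\leq1$. If $Q$ is a noncommutative polynomial with matrix coefficients of size at most $e^{cm\varepsilon^2}$, then
\[
\mathbb P\big[\|Q(G)\|\geq(1+\varepsilon)\|Q(s)\|\big]\leq\frac{m}{c\varepsilon}e^{-cm\varepsilon^2}.
\]
Here $c>0$ depends only on the degree of $Q$ and the number of variables (theorem 1.1 of \cite{CGV24}).
\end{itemize}

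\section{\textbf{Realization of Weighted Quantum Graphs}}\label{sec_real}
We first turn the problem into a matrix inequality. As in \cite{Dua09} and \cite{LPT18}, the channel is recovered from a positive block matrix.

\begin{prop}\label{dictionary}
Let $W$ be as in \eqref{W_form} and let $\ell>0$. The following are equivalent:
\begin{enumerate}
\item $W+\ell L$ is the edge count of a quantum channel.
\item $W+\ell L$ is the edge count of a CP map.
\item $r=n\ell$ is an integer, and there is a standard tuple $y$ in $M_r$ with
\begin{equation}\label{LMI}
\sum_a\sigma_a\otimes y_a\geq-\sqrt\ell .
\end{equation}
\end{enumerate}
Every map in (2) has Kraus rank $n\ell$. If $\sigma$ is standard, then every tuple in (3) satisfies $\|y_a\|\leq\sqrt\ell\,\|\sigma_a\|$.
\end{prop}
\begin{proof}
Given a CP map of Kraus rank $r$, choose an orthonormal basis $(E_{bk})_k$ of each $\mathcal K_b$. Then the $T_{bkl}$ are orthonormal and $\iota^*(T_{bkl})=E_{bk}^*E_{bl}$. The map
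\[
\Lambda:M_n\to M_r,\qquad \Lambda(x)=\bigoplus_b\big(\tr(E_{bk}xE_{bl}^*)\big)_{k,l},
\]
is unital and CP. We have $\langle x,\mathcal S_\Phi x\rangle=\sum_{b,k,l}|\langle E_{bk}^*E_{bl},x\rangle|^2=\tr(\Lambda(x)^*\Lambda(x))$. Hence
\[
\mathcal S_\Phi=\Lambda^*\Lambda,\qquad \mathcal S_\Phi(1)=\Lambda^*(1)=\sum_{b,k}E_{bk}^*E_{bk}.
\]
Conversely, every unital CP map $\Lambda(x)=\sum_tF_txF_t^*$ into $M_r$ arises in this way with a single block. Take for $E_k$ the matrix whose $t$-th row is the $k$-th row of $F_t$.

If $\mathcal S_\Phi=W+\ell L$, then $\sum E_{bk}^*E_{bk}=\ell1$. Taking traces gives $r=n\ell$. The operators $\ell^{-1/2}E_{bk}$ define a channel with the same multigraph, so (1) and (2) are equivalent.

It remains to describe the unital CP maps with $\Lambda^*\Lambda=W+\ell L$. Such a map vanishes on $\{1,\sigma_1,\dots,\sigma_d\}^\perp$. So it has the form
\[
\Lambda(x)=\tau(x)1+\ell^{-1/2}\sum_a\tau(\sigma_ax)\,y_a^T
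\]
with $y_a$ self-adjoint. For any map of this form with $r=n\ell$, the identity $\Lambda^*\Lambda=W+\ell L$ reads
\[
\tau(\Lambda(x)^*\Lambda(x))=|\tau(x)|^2+\ell^{-1}\sum_a|\tau(\sigma_ax)|^2 .
\]
This holds exactly when $y$ is standard. The Choi matrix of $\Lambda$ is the transpose of $\frac1n(1+\ell^{-1/2}\sum_a\sigma_a\otimes y_a)$, so $\Lambda$ is CP exactly when \eqref{LMI} holds. Finally, if $\sigma$ is standard then $y_a^T=\sqrt\ell\,\Lambda(\sigma_a)$, and $\Lambda$ is a contraction.
\end{proof}

\begin{prop}\label{explicit}
A $d$-dimensional quantum graph $W$ on $M_n$ satisfies
\[
\kappa(W)\leq d\max_a\|\sigma_a\|^2+\frac{2d}{n}\qquad\text{and}\qquad\kappa(W)\leq\frac{d+1}{2}\Delta+\frac{d+1}{n}.
\]
\end{prop}
\begin{proof}
Consider the standard tuples
\[
y_a=\sqrt d\,e_{aa}\otimes\operatorname{diag}(1,-1)\in M_{2d}\qquad\text{and}\qquad y_a=\sqrt{\tfrac{d+1}{2}}\,(e_{0a}+e_{a0})\in M_{d+1}.
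\]
For these, $\|\sum_a\sigma_a\otimes y_a\|^2$ equals $d\max_a\|\sigma_a\|^2$ and $\frac{d+1}2\Delta$ respectively. Amplify $y$ to the first size $r$ for which $r/n$ reaches this value, and apply proposition \ref{dictionary}.
\end{proof}

\begin{rem}
Our normalization agrees with the classical one. If $\sigma$ is a standard tuple of unitaries, then $W$ is the analogue of a union of $d$ perfect matchings. Here $n$ is even, and the first tuple above gives $\kappa(W)\leq d$. Suppose that there are also no triangles, in the sense that $\tau(\sigma_a\sigma_b\sigma_c)=0$ for all $a,b,c$. The left side $X$ of \eqref{LMI} then satisfies $0\leq\tau((X+\sqrt\ell)(X-\sqrt\ell)^2)=\sqrt\ell(\ell-d)$. So $\kappa(W)=d$.
\end{rem}

\begin{rem}\label{tests}
The adjacency operator of an edge count is CP, and it is a positive operator on the Hilbert space $M_n$ (theorem 4.13 and propositions 5.4 and 5.6 of \cite{HB26}). For $W+\ell L$ this operator is $x\mapsto\frac1n(\sum_a\sigma_ax\sigma_a+\ell x)$. It has both properties whenever $\ell\geq\Delta$. These tests therefore cannot detect the factor $4$.
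\end{rem}

\begin{thm}\label{realization}
Every weighted quantum graph $W$ on $M_n$ has finite Krausz dimension. If $\Delta\geq1$, then $\kappa(W)\leq4\Delta+C\sqrt{\Delta\log(4\Delta)}$, where $C$ is an absolute constant.
\end{thm}
\begin{proof}
Let $r\geq4n$ be an integer, and put $\ell=r/n$ and $m=r^2-1$. Note that $d<n^2<m$. Identify the traceless self-adjoint matrices in $M_r$, under the inner product $\tau(xy)$, with $\mathbb R^m$.

Let $g$ be an $m\times d$ matrix of independent standard Gaussians, with polar decomposition $g=yP$. The columns of $y$ form a standard tuple. By orthogonal invariance, $y$ is independent of $P$, and $\E P=c1$ for a scalar $c$. Since $\E\tau(P^2)=m$ and $\E\tau(P^4)=m(m+d+1)$, H\"older's inequality gives
\[
c^2\geq\frac{m^2}{m+d+1}\geq\frac{(r^2-1)^2}{r^2+n^2}.
\]
With further independent standard Gaussians $\gamma_a$, the matrices $G_a=(g_a+\gamma_a1)/r$ are independent GUE matrices, and $\E[G_a\,|\,y]=(c/r)y_a$.

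Put $Z=\sum_a\sigma_a\otimes G_a$. By Wick's formula,
\[
\E\tau(Z^{2p})=\sum_\pi w_\pi\sum_{\mathbf a}\delta_\pi(\mathbf a)\tau(\sigma_{\mathbf a}),\qquad w_\pi\geq0,\quad\sum_\pi w_\pi=\E\tau(G_1^{2p}).
\]
Odd moments vanish. So (F1) and (F2) give $\E\tr e^{tZ}\leq nr\,e^{2t\sqrt\Delta+t^2\Delta/(2r)}$ for $t\geq 0$. Apply Jensen's inequality twice and optimize in $t$ to get
\[
\E\lambda_{\max}\Big(\sum_a\sigma_a\otimes y_a\Big)\leq\frac rc\,\E\lambda_{\max}(Z)\leq\frac rc\sqrt\Delta\Big(2+\sqrt{\frac{2\log(nr)}{r}}\Big).
\]
Here $r/c\leq 1+O(\ell^{-2})$ and $\log(nr)/r\leq(1+\log\ell)/\ell$, uniformly in $n$. Thus there is an absolute constant $C_0$ such that some value of $-y$ satisfies \eqref{LMI} whenever
\[
\ell\geq4\Delta\big(1+C_0\sqrt{\log\ell/\ell}\,\big).
\]
This holds for all large $\ell$. If $\Delta\geq1$, it holds for every $\ell\geq4\Delta+2C_0\sqrt{\Delta\log(4\Delta)}$. Rounding up to a multiple of $1/n$ finishes the proof.
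\end{proof}

\section{\textbf{A Numerical Radius Inequality}}\label{sec_num}
A lower bound on $\kappa(W)$ has to exclude every standard tuple in \eqref{LMI}. We develop the tool for this here, beginning with a scalar estimate.

\begin{lem}\label{scalar}
Let $0<q\leq4/77$ and $\beta=\frac{1-q}{1+q}$. If $g,h\geq0$ and $g^2+qh^2=1+q$, then
\[
(g+h)^2+4\beta(g-h)\geq4 .
\]
\end{lem}
\begin{proof}
Put $s=g+h$, $t=h-g$ and $K=\sqrt{1+1/q}$. Then $t\leq K$. The bound on $q$ gives $K\geq9/2$ and $\beta\geq9/10$.

The constraint reads $s^2-2\beta st+t^2=4$. As $s\geq|t|$, it gives $s=s(t):=\beta t+\sqrt{4-(1-\beta^2)t^2}$. It also gives
\[
s^2-4\beta t-4=t\,\phi(t),\qquad\text{where }\phi(t)=2\beta(s(t)-2)-t .
\]
The function $\phi$ is concave, with $\phi(0)=0$ and $\phi'(0)=2\beta^2-1>0$. Hence $\phi(t)\leq0$ for $t\leq0$. At $g=0$ we have $s=t=K$, so
\[
\phi(K)=\beta(2K-4)-K\geq\tfrac45K-\tfrac{18}5\geq0 .
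\]
By concavity $\phi\geq0$ on $[0,K]$. Thus $t\phi(t)\geq0$ in all cases.
\end{proof}

\begin{thm}\label{numrad}
Let $\mathcal B$ be a unital C* algebra, let $S\in\mathcal B$, and put $\lambda=\max_\theta\|e^{i\theta}S+e^{-i\theta}S^*\|$, which is twice the numerical radius of $S$. If $0\leq q\leq4/77$, then the spectral radius $\rho$ of the map
\[
\Gamma:\mathcal B\to\mathcal B,\qquad\Gamma(b)=S^*bS+qSbS^*,
\]
satisfies $4\rho\leq(1+q)\lambda^2$.
\end{thm}
\begin{proof}
If $q=0$, then $\sqrt\rho$ is the spectral radius of $S$, which is at most $\lambda/2$. So let $q>0$ and $\rho>0$. After scaling $S$ we may assume that $\rho=1+q$, and we must show that $\lambda\geq2$. The first step is a case of the Krein--Rutman theorem.

\textbf{Claim:} There is a state $\omega$ on $\mathcal B$ with $\omega\circ\Gamma=\rho\,\omega$.

\textbf{Proof of claim:} For $0<t<1/\rho$ let $Q_t=\sum_{j\geq0}t^j\Gamma^j(1)\geq1$. Then $t\Gamma(Q_t)=Q_t-1\leq(1-\|Q_t\|^{-1})Q_t$. Iterating, and using $\|\Gamma^j\|=\|\Gamma^j(1)\|$, we get $t\rho\leq1-\|Q_t\|^{-1}$. So $\|Q_t\|\to\infty$ as $t\uparrow1/\rho$. Choose states $\psi_t$ with $\psi_t(Q_t)=\|Q_t\|$. The states $\omega_t=\|Q_t\|^{-1}\sum_jt^j\psi_t\circ\Gamma^j$ satisfy $t\,\omega_t\circ\Gamma=\omega_t-\|Q_t\|^{-1}\psi_t$. Any weak* cluster point proves the claim.

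Pass to the GNS representation of $\omega$. Let $\xi$ be its cyclic unit vector and $\mathcal M$ the von Neumann algebra generated by $\mathcal B$. For all $b\in\mathcal M$,
\begin{equation}\label{stationary}
\langle S\xi,bS\xi\rangle+q\langle S^*\xi,bS^*\xi\rangle=(1+q)\langle\xi,b\xi\rangle .
\end{equation}
Sakai's Radon--Nikodym theorem (theorem 1.24.3 of \cite{Sak71}) says that normal positive functionals $\psi\leq\varphi$ on $\mathcal M$ satisfy $\psi=\varphi(a\cdot a)$ for some $a\in\mathcal M$ with $0\leq a\leq1$. Hence there is $A\in\mathcal M$ with $0\leq A\leq\sqrt{1+q}$ and
\[
\langle S\xi,bS\xi\rangle=\langle A\xi,bA\xi\rangle\qquad(b\in\mathcal M).
\]
So $bS\xi\mapsto bA\xi$ defines a partial isometry $R_0\in\mathcal M'$. Double the representation, replace $\xi$ by $\xi\oplus0$, and put
\[
R=\begin{pmatrix}R_0&1-R_0R_0^*\\1-R_0^*R_0&R_0^*\end{pmatrix}.
\]
This is a unitary which commutes with $\mathcal M$ and satisfies $RS\xi=A\xi$. Together with $\mathcal B$ it defines a representation of $C(\mathbb T,\mathcal B)$. Therefore $\|RS+R^*S^*\|\leq\lambda$. Writing $v=R^*S^*\xi$, we obtain
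\begin{equation}\label{test}
\|A\xi+v\|\leq\lambda\qquad\text{and}\qquad\langle\xi,v\rangle=\langle RS\xi,\xi\rangle=\langle\xi,A\xi\rangle .
\end{equation}

Let $H=q^{-1/2}(1+q-A^2)^{1/2}$ and $F=4\beta-2A$, with $\beta$ as in lemma \ref{scalar}. Both are positive. By \eqref{stationary}, $\langle v,bv\rangle=\langle\xi,bH^2\xi\rangle$ for every $b\in C^*(1,A)$. So for $\varepsilon>0$,
\[
2|\langle F\xi,v\rangle|\leq\langle\xi,F(H+\varepsilon)\xi\rangle+\langle v,F(H+\varepsilon)^{-1}v\rangle\leq\langle\xi,F(2H+\varepsilon)\xi\rangle .
\]
Let $\varepsilon\to0$ and use the identity in \eqref{test}. This gives
\[
2\operatorname{Re}\langle A\xi,v\rangle=4\beta\langle\xi,A\xi\rangle-\operatorname{Re}\langle F\xi,v\rangle\geq\langle\xi,(4\beta A-FH)\xi\rangle .
\]
Adding $\|A\xi\|^2+\|v\|^2=\langle\xi,(A^2+H^2)\xi\rangle$, we conclude that
\[
\lambda^2\geq\big\langle\xi,\big((A+H)^2+4\beta(A-H)\big)\xi\big\rangle\geq4 .
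\]
The last step is lemma \ref{scalar} and functional calculus.
\end{proof}

\begin{prop}\label{khintchine}
Let $q\geq0$. Suppose that $S_1,\dots,S_d$ generate a unital C* algebra which admits the automorphisms $S_a\mapsto e^{i\theta}S_a$, and that
\begin{equation}\label{relation}
S_a^*S_b+qS_aS_b^*=\delta_{ab}1 .
\end{equation}
Let $y_1,\dots,y_d$ be self-adjoint elements of a unital C* algebra with a tracial state $\tau$. Put $D=\sum_ay_a^2$ and $X=\sum_a(S_a+S_a^*)\otimes y_a$. Then:
\begin{enumerate}
\item $\|X\|^2\leq\frac4{1+q}\|D\|$.
\item If $q\leq4/77$, then $\|X\|^2\geq\frac4{1+q}\tau(D)$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $S=\sum_aS_a\otimes y_a$ and $\eta(z)=\sum_ay_azy_a$, and let $\Gamma$ be as in theorem \ref{numrad}. By \eqref{relation}, $\Gamma(1\otimes z)=1\otimes\eta(z)$. In particular, for real $t$,
\[
0\leq(S-t)^*(S-t)+q(S-t)(S-t)^*=1\otimes D+(1+q)(t^2-tX).
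\]
Taking $t=\pm(\|D\|/(1+q))^{1/2}$ proves (1).

Since $\tau$ is a trace, $\tau(\eta^{2m}(1))=\tau(\eta^m(1)^2)\geq\tau(\eta^m(1))^2$. Hence $\|\Gamma^m\|\geq\tau(D)^m$ whenever $m$ is a power of $2$, and so $\rho\geq\tau(D)$. The automorphisms show that $\lambda=\|X\|$. Now theorem \ref{numrad} gives (2).
\end{proof}

The next lemma carries such estimates back to matrix algebras.

\begin{lem}\label{limit}
Let $W_j$ be $d$-dimensional quantum graphs whose standard tuples $\sigma^{(j)}$ are uniformly bounded. Suppose that $\tau(\sigma^{(j)}_{\mathbf a})\to\langle\Omega,\hat\sigma_{\mathbf a}\Omega\rangle$ for all words $\mathbf a$, where $\hat\sigma$ is a tuple of bounded self-adjoint operators with cyclic unit vector $\Omega$. Suppose also that $\hat\sigma$ is unitarily equivalent to $-\hat\sigma$. Then
\[
\liminf_j\kappa(W_j)\geq\inf_y\Big\|\sum_a\hat\sigma_a\otimes y_a\Big\|^2,
\]
where $y$ ranges over standard tuples in C* algebras with a tracial state.
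\end{lem}
\begin{proof}
Passing to a subsequence, we may assume that $\ell_j=\kappa(W_j)$ tends to a finite limit $\ell$. Proposition \ref{dictionary} supplies uniformly bounded standard tuples $y^{(j)}$ which satisfy \eqref{LMI}. Along a further subsequence all their moments converge. The GNS construction realizes the limit as a bounded standard tuple $y$ with a cyclic trace vector.

For every polynomial $p$ in the elements $\sigma_a^{(j)}\otimes1$ and $1\otimes y_a^{(j)}$, we have
\[
\tau\Big(p^*\Big(\sqrt{\ell_j}+\sum_a\sigma^{(j)}_a\otimes y^{(j)}_a\Big)p\Big)\geq0 .
\]
Taking limits and using cyclicity gives $\sum_a\hat\sigma_a\otimes y_a\geq-\sqrt\ell$. This operator is unitarily equivalent to its negative, so its norm is at most $\sqrt\ell$.
\end{proof}

Our first application is to the random quantum graphs of \cite{CW22}.

\begin{thm}\label{random}
Fix $d\geq1$. Let $W_n$ be the projection onto the complex span of a uniformly random $d$-dimensional real space of traceless self-adjoint matrices in $M_n$. Then $\kappa(W_n)\to4d$ in probability as $n\to\infty$.
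\end{thm}
\begin{proof}
Apply the Gram--Schmidt process to $1,G_1,\dots,G_d$, where the $G_a$ are independent GUE matrices. The resulting standard tuple $\sigma$ spans a uniformly random space. By (F3), almost surely $\|\sigma_a-G_a\|\to0$. Hence $\|\sigma_a\|\to2$, and proposition \ref{explicit} gives $\limsup\kappa(W_n)\leq4d$.

Moreover $\sigma$ converges in moments to $\hat\sigma_a=S_a+S_a^*$, where the $S_a$ are the creation operators on the full Fock space over $\C^d$. These satisfy \eqref{relation} with $q=0$. The vacuum is cyclic for $\hat\sigma$, and multiplication by $e^{ik\theta}$ on the $k$-th level implements $S_a\mapsto e^{i\theta}S_a$. Lemma \ref{limit} and proposition \ref{khintchine}(2) give $\liminf\kappa(W_n)\geq4d$.
\end{proof}

\section{\textbf{Regular Quantum Graphs}}\label{sec_reg}
In this section we study
\[
\kappa_d=\limsup_{n\to\infty}\ \sup\{\kappa(W)\:|\:W\text{ is a $d$-regular quantum graph on }M_n\}.
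\]
We start with explicit graphs of degree two which already violate the classical bound.

\begin{prop}\label{degree_two}
For each $m\geq3$ there is a $2$-regular quantum graph $W$ on $M_{2m+4}$ with
\[
\kappa(W)\geq2+\frac{2}{1+\sec(\pi/m)} .
\]
\end{prop}
\begin{proof}
Let $(\alpha_1,\alpha_2)$ run over $(\sqrt2,0)$, $(0,\sqrt2)$ and the $m$ pairs $(1,\zeta)$ with $\zeta^m=1$. Put
\[
\sigma_a=\bigoplus_{(\alpha_1,\alpha_2)}\begin{pmatrix}0&\alpha_a\\\overline{\alpha_a}&0\end{pmatrix},\qquad a=1,2 .
\]
This tuple is standard, and $\sigma_1^2+\sigma_2^2=2$. If a standard tuple $y$ in $M_r$ satisfies \eqref{LMI}, then $\|\alpha_1y_1+\alpha_2y_2\|^2\leq\ell$ for each of the pairs. For the block matrix $Q=\frac\ell2\,1-(y_ay_b)_{a,b}\in M_2(M_r)$, this says that
\[
Q_{11}\geq0,\qquad Q_{22}\geq0,\qquad Q_{11}+Q_{22}+2\operatorname{Re}(\zeta Q_{12})\geq0\quad(\zeta^m=1).
\]
We now use a discrete form of the usual trace norm bound for block positive matrices. For each vector $\xi$, a suitable choice of $\zeta$ gives
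\[
2\cos(\pi/m)\,|\langle\xi,Q_{12}\xi\rangle|\leq\langle\xi,(Q_{11}+Q_{22})\xi\rangle .
\]
Choose a unitary $U$ with $\tr(UQ_{12})=\|Q_{12}\|_1$, and sum over an orthonormal eigenbasis of $U$. We get $2\|Q_{12}\|_1\leq\sec(\pi/m)\tr Q$. Therefore
\[
\|Q\|_1\leq(1+\sec(\pi/m))\tr Q,\qquad\text{where }\tr Q=r(\ell-2).
\]
On the other hand $(y_ay_b)_{a,b}$ has rank at most $r$. So $\ell/2$ is an eigenvalue of $Q$ of multiplicity at least $r$, and $\|Q\|_1=2\tr Q_+-\tr Q\geq2r$. Comparing the two bounds proves the proposition.
\end{proof}

\subsection*{Planar tuples and the free sphere:}
Let $d\geq3$, and let $q\in(0,1)$ satisfy $q+q^{-1}=d$. Let $\mathcal T_k\subseteq(\C^d)^{\otimes k}$ be the span of the tensors $\delta_\pi$ with $\pi$ a noncrossing pairing. It is zero for odd $k$. Contracting two adjacent indices maps $\mathcal T_{k+2}$ into $\mathcal T_k$.

\begin{defn}
A tuple $(v_1,\dots,v_d)$ in a C* algebra with a state $\varphi$ is \textbf{planar} if the tensor $\mathbf a\mapsto\varphi(v_{a_1}^{\epsilon_1}\cdots v_{a_k}^{\epsilon_k})$ lies in $\mathcal T_k$ for all $k$ and all $\epsilon\in\{1,*\}^k$.
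\end{defn}

A noncrossing pairing always contains a pair of adjacent points. Removing such pairs one at a time shows that
\begin{equation}\label{caps}
\sum_ax_a^2=1\quad\Longrightarrow\quad\sum_{\mathbf a}\delta_\pi(\mathbf a)\,x_{\mathbf a}=1\quad\text{for every noncrossing pairing }\pi .
\end{equation}

Let $H_k\subseteq(\C^d)^{\otimes k}$ be the joint kernel of the contractions of adjacent indices, with $H_0=\C\Omega$. On $\bigoplus_kH_k$, let $S_a$ send $\xi\in H_k$ to the projection of $e_a\otimes\xi$ onto $H_{k+1}$. Put $q_0=0$ and $q_{k+1}=1/(d-q_k)$, so that $q_k\uparrow q$. By proposition 1.7 of \cite{HN21}, after a unitary change of variables,
\begin{equation}\label{fock}
\sum_aS_aS_a^*=1-\theta_{\Omega,\Omega},\qquad\sum_aS_aS_a=0,\qquad S_a^*S_b+q_kS_aS_b^*=\delta_{ab}\ \text{ on }H_k .
\end{equation}
Define $w_k>0$ by $w_{-1}=0$ and $w_k^2=q_{k+1}(1-w_{k-1}^2)$. Since $q_k\uparrow q<1$, we have $w_k^2\to q/(1+q)$. Let $w$ act on $H_k$ as the scalar $w_k$, and put
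\[
\hat x_a=S_aw+wS_a^* .
\]

\begin{lem}\label{sphere}
The vector $\Omega$ is cyclic for $\hat x$, and $\sum_a\hat x_a^2=1$. The tensor $\mathbf a\mapsto\langle\Omega,\hat x_{\mathbf a}\Omega\rangle$ equals $\Pi_ke_1^{\otimes k}$, where $\Pi_k$ is the orthogonal projection onto $\mathcal T_k$.
\end{lem}
\begin{proof}
Cyclicity follows by induction on the level, because $w_k>0$. By \eqref{fock}, $\sum_a\hat x_a^2$ acts on $H_k$ as $w_{k-1}^2+w_k^2(d-q_k)=1$.

Expand $\hat x_{\mathbf a}\Omega$ and move the annihilation operators to the right with the last relation in \eqref{fock}. Each step either keeps the order of the indices or pairs two adjacent ones, with coefficients independent of $\mathbf a$. A nonempty word with all annihilation operators on the right has vacuum expectation zero. So the moment tensor lies in $\mathcal T_k$. By \eqref{caps}, its inner product with each noncrossing $\delta_\pi$ is $1$. The same is true of $e_1^{\otimes k}$, which proves the last assertion.
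\end{proof}

Multiplication by $e^{ik\theta}$ on $H_k$ implements $S_a\mapsto e^{i\theta}S_a$. In particular $\hat x$ is unitarily equivalent to $-\hat x$. In the Calkin algebra the $S_a$ satisfy \eqref{relation}, and the image of $\hat x_a$ is $x_a=\sqrt{q/(1+q)}\,(S_a+S_a^*)$.

Now $q/(1+q)^2=1/(d+2)$. If $d\geq20$, then $q^{-1}>19.9$, so $q<4/77$. Proposition \ref{khintchine} therefore gives, for all self-adjoint $y_a$,
\begin{align}
\Big\|\sum_ax_a\otimes y_a\Big\|^2&\leq\frac4{d+2}\Big\|\sum_ay_a^2\Big\|&&(d\geq3),\label{upper}\\
\Big\|\sum_a\hat x_a\otimes y_a\Big\|^2\geq\Big\|\sum_ax_a\otimes y_a\Big\|^2&\geq\frac4{d+2}\,\tau\Big(\sum_ay_a^2\Big)&&(d\geq20).\label{lower}
\end{align}

\subsection*{Graphs that need many loops:}
Let $\mathcal A$ be the universal $*$-algebra generated by the self-adjoint entries of a $d\times d$ unitary matrix $u$. The matrix $u^{(k)}=(u_{a_1b_1}\cdots u_{a_kb_k})_{\mathbf a,\mathbf b}$ is again unitary. We use two known theorems about $\mathcal A$.
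\begin{enumerate}
\item A vector $\xi\in(\C^d)^{\otimes k}$ satisfies $u^{(k)}(\xi\otimes1)=\xi\otimes1$ if and only if $\xi\in\mathcal T_k$ (\cite{Ban96}, \cite{BC07}).
\item For $d\geq4$, the finite dimensional $*$-representations of $\mathcal A$ separate its elements (\cite{Chi15}).
\end{enumerate}

\begin{lem}\label{models}
For $d\geq4$ there are $d$-regular quantum graphs on matrix algebras of sizes tending to infinity whose standard tuples converge in moments to $\sqrt d\,\hat x$.
\end{lem}
\begin{proof}
Call a unitary $u\in M_d(M_m)$ with self-adjoint entries a model. The matrix $J_k(u)=(id\otimes\tau)(u^{(k)})$ is a contraction. By the equality case of the Cauchy--Schwarz inequality, it fixes $\xi$ exactly when $u^{(k)}(\xi\otimes1)=\xi\otimes1$. By (1) and (2), the vectors fixed in every model form $\mathcal T_k$. Since $(\C^d)^{\otimes k}$ is finite dimensional, for each $K$ some finite direct sum $u$ of models has fixed space $\mathcal T_k$ for all $k\leq K$.

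The formula $(u\star u')_{ac}=\sum_bu_{ab}\otimes u'_{bc}$ defines a model, and $J_k(u\star u')=J_k(u)J_k(u')$. Amplifying several models to a common size and taking their direct sum averages the matrices $J_k$. So the Ces\`aro means of the powers of $J_k(u)$ come from models. By the mean ergodic theorem they tend to $\Pi_k$ for $k\leq K$. We thus obtain models $u_j$, of sizes tending to infinity, with $J_k(u_j)\to\Pi_k$ for every $k$.

Let $h$ be the direct sum of all signed permutation matrices, each viewed as a model with $m=1$. Then $J_1(h)=0$ and $J_2(h)=\Pi_2$. Every $J_k(u)$ is a contraction fixing $\mathcal T_k$, so $J_k(u)\Pi_k=\Pi_kJ_k(u)=\Pi_k$. Replacing $u_j$ by $h\star u_j$ therefore keeps the limits, and makes $J_1=0$ and $J_2=\Pi_2$ exactly.

Put $\sigma_a=\sqrt d\,(u_j)_{a1}$. Then $\sum_a\sigma_a^2=d1$, and the $k$-th moment tensor of $\sigma$ is $d^{k/2}J_k(u_j)e_1^{\otimes k}$. So $\sigma$ is standard, and lemma \ref{sphere} identifies its limit.
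\end{proof}

\subsection*{Channels with few loops:}
Let $\mathcal F$ be the C* algebra generated by a free semicircular family $s=(s_1,\dots,s_{2d})$, with its faithful trace. The circular tuple $c_a=(s_a+is_{d+a})/\sqrt2$ is planar. The elements $\sum_ac_a^*c_a$ and $\sum_ac_ac_a^*$ are free Poisson of rate $d$, hence invertible (\cite{NS06}). The Fuglede--Kadison determinant $\det v=\exp\tau(\log|v|)$ is multiplicative and satisfies $\det v^*=\det v$. We have $\det c_1>0$, since $|c_1|$ has the quarter circle law.

\begin{lem}\label{scaling}
For $d\geq3$ and $\varepsilon>0$ there is a planar self-adjoint tuple $z$ in $M_2\otimes\mathcal F$ with $\sum_az_a^2\leq1$ and $\tau(\sum_az_a^2)\geq1-\varepsilon$.
\end{lem}
\begin{proof}
If $v$ is planar, then so are $(v_a^*)$ and $(v_af(\sum_bv_b^*v_b))$ for any continuous real function $f$. For polynomial $f$ this follows by contracting adjacent indices, and the general case follows by approximation.

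Starting from $v^{(0)}=c$, define
\[
A_j=\sum_av_a^{(j)*}v_a^{(j)},\qquad v_a^{(j+1)}=\big(v_a^{(j)}A_j^{-1/2}\big)^* .
\]
By induction $v^{(j)}$ has the form $(Bc_aB')$ or $(Bc_a^*B')$ with $B,B'$ invertible. So $A_j$ is invertible and the iteration is well defined. Each $v^{(j)}$ is planar. For $j\geq1$ we have $\sum_av_a^{(j)}v_a^{(j)*}=1$, and hence $\tau(A_j)=1$, $A_j\leq d$ and $0<\det v_1^{(j)}\leq1$. It follows that
\[
\sum_{j=1}^J\tau(A_j-1-\log A_j)=2\log\det v_1^{(J+1)}-2\log\det v_1^{(1)}
\]
is bounded in $J$. Since $t-1-\log t\geq(t-1)^2/(2d^2)$ on $(0,d]$, we get $\tau((A_j-1)^2)\to0$.

Put $v_a=v_a^{(j)}\max(A_j,1)^{-1/2}$. Then $\sum_av_av_a^*\leq1$ and $\sum_av_a^*v_a=\min(A_j,1)$. For large $j$, the tuple $z_a=\left(\begin{smallmatrix}0&v_a\\v_a^*&0\end{smallmatrix}\right)$ has the required properties.
\end{proof}

\begin{lem}\label{absorption}
Let $d\geq3$, and let $z$ be a planar self-adjoint tuple in $M_2\otimes\mathcal F$. For all self-adjoint matrices $\sigma_a$ with $\sum_a\sigma_a^2=d1$,
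\[
\Big\|\sum_a\sigma_a\otimes z_a\Big\|^2\leq\frac{4d}{d+2}\Big\|\sum_az_a^2\Big\| .
\]
\end{lem}
\begin{proof}
For words of length $2p$, write $\tau(z_{\mathbf a})=\sum_\pi t_\pi\delta_\pi(\mathbf a)$, with $\pi$ noncrossing. By \eqref{caps}, the $2p$-th moment of $\sum_a\sigma_a\otimes z_a$ is $d^p\sum_\pi t_\pi$. The same calculation applies to $\sqrt d\sum_ax_a\otimes z_a$, with any state on the first factor. Since the trace on $M_n\otimes M_2\otimes\mathcal F$ is faithful, letting $p\to\infty$ gives $\|\sum_a\sigma_a\otimes z_a\|\leq\sqrt d\,\|\sum_ax_a\otimes z_a\|$. Now use \eqref{upper}.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
For every $d\geq2$,
\[
\kappa_d\leq\min\Big\{\frac{d(d+1)}2,\ \frac{4d^2}{d+2}\Big\}.
\]
Moreover $\kappa_2=3$, and $\kappa_d=4d^2/(d+2)$ for every $d\geq20$. In particular, the constant $4$ in theorem \ref{realization} is optimal, even for regular graphs.
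\end{thm}
\begin{proof}
Proposition \ref{explicit} gives $\kappa_d\leq d(d+1)/2$. Together with proposition \ref{degree_two}, this settles $d=2$.

Let $d\geq3$ and fix $\ell>4d^2/(d+2)$. A nonzero planar self-adjoint tuple in $M_2\otimes\mathcal F$ is a multiple of a standard tuple. Rescale the tuple of lemma \ref{scaling}, with $\varepsilon$ small, and apply lemma \ref{absorption}. We obtain a standard tuple $z$ in $M_2\otimes\mathcal F$ and a number $\lambda<\sqrt\ell$ such that
\begin{equation}\label{uniform}
\Big\|\sum_a\sigma_a\otimes z_a\Big\|\leq\lambda
\end{equation}
for the standard tuple $\sigma$ of every $d$-regular quantum graph.

Since $\|\sigma_a\|\leq\sqrt d$, a small norm perturbation of $z$ changes the left side of \eqref{uniform} by a uniformly small amount. Approximate the $z_a$ by polynomials and apply the Gram--Schmidt process. After increasing $\lambda$ slightly, we may assume that $z_a=P_a(s)$, where the $P_a$ are self-adjoint polynomials with coefficients in $M_2$.

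Now take any sequence of $d$-regular quantum graphs $W_n$ on $M_n$ with $n\to\infty$. Let $m=\lceil n\ell/2\rceil$, let $G$ be a $2d$-tuple of independent GUE matrices of size $m$, and put $Y_a=P_a(G)\in M_{2m}$. The polynomial $\sum_a\sigma_a\otimes P_a$ has bounded degree and coefficients of size $2n=O(m)$. By (F3) and (F4), we can choose values of $G$ for which the $Y_a$ are uniformly bounded and
\[
\Big\|\sum_a\sigma_a\otimes Y_a\Big\|\leq\lambda+o(1),\qquad\tau(Y_a)=o(1),\qquad\tau(Y_aY_b)=\delta_{ab}+o(1).
\]
The Gram--Schmidt process gives a standard tuple $y$ with $\|y_a-Y_a\|=o(1)$. For large $n$ we then have $\|\sum_a\sigma_a\otimes y_a\|^2\leq\ell\leq2m/n$. By proposition \ref{dictionary}, $\kappa(W_n)\leq2m/n\leq\ell+2/n$. Hence $\kappa_d\leq4d^2/(d+2)$.

Finally let $d\geq20$, and let $W_j$ be the graphs of lemma \ref{models}. A standard tuple has $\tau(\sum_ay_a^2)=d$. So lemma \ref{limit} and \eqref{lower} give
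\[
\kappa_d\geq\liminf_j\kappa(W_j)\geq d\,\inf_y\Big\|\sum_a\hat x_a\otimes y_a\Big\|^2\geq\frac{4d^2}{d+2}.\qedhere
\]
\end{proof}

\begin{rem}\label{final_rem}
Some restriction on $d$ is necessary in \eqref{lower}. For $y_a=e_{0a}+e_{a0}\in M_{d+1}$, both norms there equal $1$, while the right side is $8d/((d+1)(d+2))$. This exceeds $1$ for $d=3,4$. Correspondingly, the first term of the minimum in theorem \ref{main} is the smaller one exactly when $d\leq4$. For $3\leq d\leq19$ we have proved only the upper bound, and the value of $\kappa_d$ remains open.
\end{rem}

\end{document}
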